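\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}

\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Prbalt}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{The Least Degree of Stickiness of Three Phylogenetic Trees Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A distribution on the Billera-Holmes-Vogtmann (BHV) space of trees with $N$ leaves is Wasserstein sticky at the star tree exactly when all of its degrees of stickiness are positive. The least of these degrees is the radius of the largest Wasserstein ball on which the Fr\'echet mean does not move. We show that approximating this radius within some constant factor is NP-hard for samples of three fully resolved trees that are known to be sticky. No smaller sample is sticky at the star tree. Under the exponential time hypothesis, the factor $N^{1/(\log\log N)^c}$ is out of reach in polynomial time for some constant $c$, and under its gap version, so is every factor $N^{o(1)}$. In contrast, the factor $12\sqrt N$ is attained in polynomial time for three trees of norm at most one whose radius is at least inverse polynomial in $N$. This includes all our hard instances.
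\end{abstract}

\section{Introduction}

The space $(\bhv,d)$ of phylogenetic trees with $N$ leaves constructed in \cite{bhv} is a Hadamard space. Every distribution $\Prb$ in the set $\mathcal P^1(\bhv)$ of distributions with a finite first moment therefore has a unique Fr\'echet mean $b(\Prb)$, see \cite{sturm}. It is the minimizer of
\[
F_\Prb(x)=\frac12\int_{\bhv}\big(d^2(x,z)-d^2(\star,z)\big)\,\mathrm d\Prb(z),
\]
where $\star$ is the star tree, which has no interior edges. A mean that is not fully resolved can keep its topology under all small changes of the distribution. This is known as \emph{stickiness} \cite{barden,openbook,kale,flavors}.

Lammers, Tran Van, Nye and Huckemann \cite{types} characterized Wasserstein stickiness, perturbation stickiness and, under a nondegeneracy assumption, sample stickiness by the positivity of directional derivatives of $F_\Prb$, which they named \emph{degrees of stickiness}. At the star tree, their proof shows that the mean is constant on the ball around $\Prb$, in the Wasserstein distance $W_1$, of radius
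\[
\zeta(\Prb)=\min_\sigma\nabla_\sigma F_\Prb(\star),
\]
where $\sigma$ runs through all directions at $\star$. This radius is optimal (Proposition~\ref{prop:radius}). Turning their theorem into a quantitative statement about a data set thus amounts to finding $\zeta$.

For a sample, each individual degree can be evaluated in polynomial time with the geodesic algorithm of \cite{gtp}. The data analysis in \cite{types} uses only directions with a single split. Such directions also yield sufficient conditions for a split to occur in the mean \cite{anaya,statistics}, and \cite{statistics} proposes iterative methods for minimizing over all directions. For strata of codimension one, which have just three perpendicular directions, even the time until the sample mean sticks is well understood \cite{jaffe}. We know of no earlier lower bound on the complexity of finding $\zeta$.

In this paper, we show that the problem is intractable at the smallest sample size at which stickiness at $\star$ occurs. For three trees, $\zeta$ is NP-hard to approximate within some constant factor. Under the exponential time hypothesis (ETH) it is hard within an almost polynomial factor, and under Gap-ETH within every factor $N^{o(1)}$ (Theorem~\ref{thm:main}). In these samples the mean is known to be $\star$, so the difficulty lies entirely in how firmly it sticks. Two long trees confine the nearly optimal directions to a neighborhood of a flat cone of monotone functions on an arbitrary connected directed graph, and the third tree encodes an objective function on this cone. We close with an unconditional example on directions with few splits, and with an $O(\sqrt N)$-approximation for three trees of norm at most one that runs in polynomial time when $\zeta\ge N^{-O(1)}$ (Theorem~\ref{thm:algo}).

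\section{Distances in the BHV Tree Space}

Let $N\ge4$. We identify a split with its side not containing the root, that is, with a set of at least $2$ and at most $N-1$ leaves. Two splits \emph{cross} if they intersect and neither contains the other. A tree $x\in\bhv$ assigns lengths $x_s\ge0$ to the splits such that no two members of $E(x)=\{s:x_s>0\}$ cross. There are at most $N-2$ such members, with equality for fully resolved trees. We write
\[
|x|_A=\Big(\sum_{s\in A}x_s^2\Big)^{1/2},\qquad |x|=|x|_{E(x)}=d(\star,x).
\]
A split $s$ also stands for the tree whose only split is $s$, with length one. The distance $d$ is at least the Euclidean distance of the length vectors, with equality for trees in a common closed orthant.

\begin{theorem}[\cite{owen,gtp}]\label{thm:op}
For $x,z\in\bhv$, let $A$ consist of the splits of $x$ that cross a split of $z$, and $B$ of the splits of $z$ that cross a split of $x$. Then
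\[
d^2(x,z)=\sum_{s\notin A\cup B}(x_s-z_s)^2+\min\sum_{i=1}^k\big(|x|_{A_i}+|z|_{B_i}\big)^2 .
\]
The minimum is over all $k$ and all ordered partitions $(A_1,\dots,A_k)$ of $A$ and $(B_1,\dots,B_k)$ of $B$ into nonempty sets such that
\begin{enumerate}
\item no split in $A_i$ crosses a split in $B_j$ for $i>j$, and
\item the ratios $|x|_{A_i}/|z|_{B_i}$ are nondecreasing in $i$.
\end{enumerate}
\end{theorem}

Let $h(x,z)$ be the minimum of $\sum_i|x|_{A_i}|z|_{B_i}$ over the same partitions. Then
\begin{equation}\label{eq:ip}
\ip xz:=\tfrac12\big(|x|^2+|z|^2-d^2(x,z)\big)=\sum_sx_sz_s-h(x,z).
\end{equation}
This pairing is symmetric and positively homogeneous in each argument. The quadruple comparison in Hadamard spaces \cite[Proposition 2.4]{sturm} gives
\begin{equation}\label{eq:lip}
|\ip xz-\ip yz|\le|z|\,d(x,y).
\end{equation}
We use Theorem~\ref{thm:op} in the following form, which involves no partitions. Working with squared lengths is familiar from \cite{mop,gtp}.

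\begin{lemma}\label{lem:dual}
For $x,z\in\bhv$,
\[
h(x,z)=\min\frac12\Big(\sum_{e\in E(x)}\lambda_ex_e^2+\sum_{f\in E(z)}\kappa_fz_f^2\Big),
\]
where the minimum is over all $\lambda,\kappa\ge0$ with $\lambda_e\kappa_f\ge1$ whenever $e$ crosses $f$. Every minimizer satisfies $\sum_f\kappa_f^2z_f^2\le|x|^2$.
\end{lemma}

\begin{proof}
Given partitions attaining $h(x,z)$, put $\lambda=|z|_{B_i}/|x|_{A_i}$ on $A_i$ and $\kappa=|x|_{A_i}/|z|_{B_i}$ on $B_i$, and set all other variables to zero. By conditions 1 and 2 this choice is feasible, and its value is $h(x,z)$.

Conversely, a minimizer exists because the feasible set is closed and the objective is coercive. It vanishes outside $A\cup B$, and every variable indexed by $A\cup B$ occurs in a tight constraint. Hence, if $\theta_1>\dots>\theta_k$ are the values of $\lambda$ on $A$, the sets $A_i=\{\lambda=\theta_i\}$ and $B_i=\{\kappa=1/\theta_i\}$ are nonempty and partition $A$ and $B$. Condition 1 holds since $\theta_i/\theta_j<1$ for $i>j$. Constraints between different blocks are strict, so each $\theta_i$ can be varied slightly without losing feasibility. This forces $\theta_i=|z|_{B_i}/|x|_{A_i}$. Thus condition 2 holds, the minimum equals $\sum_i|x|_{A_i}|z|_{B_i}\ge h(x,z)$, and $\sum_f\kappa_f^2z_f^2=\sum_i|x|_{A_i}^2\le|x|^2$. \qed
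\end{proof}

For a split $s$, let $\ell(s,z)=|z|_{\{f\,:\,f\text{ crosses }s\}}$.

\begin{corollary}\label{cor:tools}
Let $x,z\in\bhv$.
\begin{enumerate}
\item Suppose $|x|\le1$, and let $x'$ arise from $x$ by removing a set $R$ of splits that do not occur in $z$. Then
\[
-\ip xz\ge-\ip{x'}z+\frac12\sum_{s\in R}x_s^2\,\ell(s,z).
\]
\item Let $\Gamma\subset E(z)$, and suppose that the sets $L_g$ of splits of $x$ crossing $g\in\Gamma$ are pairwise disjoint. Then $h(x,z)\ge\sum_{g\in\Gamma}z_g|x|_{L_g}$, with equality if no other split of $z$ crosses a split of $x$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Let $(\lambda,\kappa)$ be a minimizer for $(x,z)$. Its restriction is feasible for $(x',z)$, so $h(x,z)\ge h(x',z)+\frac12\sum_{s\in R}\lambda_sx_s^2$. Moreover, $\ell(s,z)^2\le\lambda_s^2\sum_f\kappa_f^2z_f^2\le\lambda_s^2$. The sum in \eqref{eq:ip} is the same for $x$ and $x'$.

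2. If $L_g\ne\emptyset$, the variables of $g$ and $L_g$ contribute at least $\frac12(|x|_{L_g}^2/\kappa_g+\kappa_gz_g^2)\ge z_g|x|_{L_g}$. In the absence of further constraints, these bounds are attained simultaneously. \qed
\end{proof}

\section{The Least Degree of Stickiness}

The directions at $\star$ are the trees $\sigma$ with $|\sigma|=1$. For $\Prb\in\mathcal P^1(\bhv)$, put
\[
D_\Prb(x)=-\int_{\bhv}\ip xz\,\mathrm d\Prb(z),\qquad\text{so that}\qquad F_\Prb(x)=\tfrac12|x|^2+D_\Prb(x).
\]
By homogeneity, $\nabla_\sigma F_\Prb(\star)=D_\Prb(\sigma)$.

\begin{definition}
The \emph{least degree of stickiness} of $\Prb$ is $\zeta(\Prb)=\min_{|\sigma|=1}D_\Prb(\sigma)$. We call $\Prb$ \emph{sticky} if $\zeta(\Prb)>0$. For a sample, both terms refer to its empirical measure.
\end{definition}

By \cite[Theorem 4]{types}, this agrees with Wasserstein and perturbation stickiness on the stratum $\{\star\}$. By \eqref{eq:lip}, $\zeta$ is $1$-Lipschitz with respect to $W_1$. Minimizing $F_\Prb$ along each ray gives
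\begin{equation}\label{eq:mean}
|b(\Prb)|=\max\{0,-\zeta(\Prb)\}.
\end{equation}
The next statement only keeps track of the constants in the arguments of \cite{types}.

\begin{proposition}\label{prop:radius}
Let $\zeta=\zeta(\Prb)>0$.
\begin{enumerate}
\item The largest $\epsilon$ such that $W_1(\Prb,\Prbalt)<\epsilon$ implies $b(\Prbalt)=\star$ is $\zeta$.
\item For $0\le t\le1$, we have $b((1-t)\Prb+t\Prbalt)=\star$ for all $\Prbalt$ supported on trees of norm at most one if and only if $t\le\zeta/(1+\zeta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma$ attain $\zeta$. The radius $\zeta$ is admissible by \eqref{eq:mean} and the Lipschitz property. For $\rho>\zeta$ and $\Prbalt=(1-t)\Prb+t\delta_{(\rho/t)\sigma}$, we have $D_\Prbalt(\sigma)=(1-t)\zeta-\rho<0$, while $W_1(\Prb,\Prbalt)\le\rho+t\int|z|\,\mathrm d\Prb(z)$. Letting $t\searrow0$ and $\rho\searrow\zeta$ proves the first claim. In the second, $\zeta((1-t)\Prb+t\Prbalt)\ge(1-t)\zeta-t$, with equality for $\Prbalt=\delta_\sigma$. \qed
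\end{proof}

\begin{remark}\label{rem:two}
A sample of at most two trees is never sticky. Either all its degrees vanish, or we may take the direction of a tree of largest norm, in which the degree is nonpositive by \eqref{eq:lip}.
\end{remark}

\section{A Flat Cone Spanned by Two Trees}

Fix a weakly connected directed graph without loops on a set $I$ of $r\ge2$ indices, and weights $a_i\ge1$. Let
\[
K=\{t\in\RR^I:t_i\le t_j\text{ for every arc }i\to j\},\qquad\|t\|^2=\sum_{i\in I}a_i^2t_i^2 .
\]
Form the bipartite graph $H$ on the symbols $\Lambda=\{e_i,f_i:i\in I\}$ in which $e_i$ is adjacent to $f_j$ if $i=j$ or $i\to j$. It is connected. Encoding a graph by the incompatibilities of splits is a classical device \cite{day}. Our encoding must also control all splits that are not part of it.

Take one leaf $\hat s$ for every $s\in\Lambda$ and one leaf for every edge of $H$, so that
\begin{equation}\label{eq:N}
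N=3r+\#\{\text{arcs}\}.
\end{equation}
Identify $s\in\Lambda$ with the split consisting of $\hat s$ and the edges of $H$ at $s$. For distinct $s,s'\in\Lambda$, let $g(s,s')$ be the split $\{\hat s,\hat s'\}$.

\begin{lemma}\label{lem:realize}
Two splits in $\Lambda$ cross if and only if they are adjacent in $H$. The members of $\Lambda$ crossed by $g(s,s')$ are $s$ and $s'$. Every split crosses some member of $\Lambda$.
\end{lemma}

\begin{proof}
The first two claims are immediate from the definitions. Suppose that a split $C$ crosses no member of $\Lambda$. Distinct leaves lie in distinct collections of members of $\Lambda$, so some $s\in\Lambda$ contains exactly one of two given leaves of $C$. As $s$ meets $C$ without containing it, $s\subset C$. If $s\subset C$ and $s'$ is adjacent to $s$, then $s'$ meets $C$ and misses $\hat s\in C$, so $s'\subset C$ as well. Since $H$ is connected, $C$ contains all leaves, which is impossible. \qed
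\end{proof}

Write $t_i^\pm=\max\{\pm t_i,0\}$ and define, as vectors of lengths,
\[
z^+=\sum_ia_ie_i,\qquad z^-=\sum_ia_if_i,\qquad X(t)=\sum_ia_i\big(t_i^+e_i+t_i^-f_i\big).
\]
Both $z^+$ and $z^-$ are trees. So is $X(t)$ for $t\in K$, because no arc $i\to j$ has $t_i>0>t_j$. Clearly $|X(t)|=\|t\|$. The function
\[
G(x)=-\ip x{z^+}-\ip x{z^-}
\]
controls the distance to the cone $X(K)$.

\begin{lemma}\label{lem:flat}
We have $G\ge0$ on $\bhv$ and $G=0$ on $X(K)$. For every $x\in\bhv$ with $|x|\le1$, there is $\tilde t\in K$ with
\[
d\big(x,X(\tilde t)\big)\le5r\,|z^+|\sqrt{G(x)}.
\]
\end{lemma}

\begin{proof}
Let $|x|\le1$, and obtain $x'$ by removing the splits outside $\Lambda$. By Lemma~\ref{lem:realize}, every split $s$ has $\ell(s,z^+)+\ell(s,z^-)\ge1$. Corollary~\ref{cor:tools} thus gives
\begin{equation}\label{eq:foreign}
G(x)\ge G(x')+\tfrac12d^2(x,x').
\end{equation}
Since $e_i$ crosses $f_i$, we can write $x'=X(t)$ with $t\in\RR^I$, not necessarily in $K$. By \eqref{eq:ip}, $G(x')=G_++G_-$, where
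\[
G_\pm=h(x',z^\mp)-\sum_ia_i^2t_i^\pm .
\]
Let $(\lambda,\kappa)$ be a minimizer in Lemma~\ref{lem:dual} for $(x',z^-)$. Then $G_+=\sum_iT_i$ with
\[
T_i=\tfrac12a_i^2\big(\lambda_{e_i}(t_i^+)^2+\kappa_{f_i}-2t_i^+\big),
\]
where the first summand is absent if $t_i\le0$. As $\lambda_{e_i}\kappa_{f_i}\ge1$ for $t_i>0$, all $T_i$ are nonnegative. Hence $G_+\ge0$, and likewise $G_-\ge0$. With \eqref{eq:foreign} and homogeneity, this shows $G\ge0$.

Consider an arc $i\to j$ with $t_i>t_j$, and assume first that $t_i>0$. Then $t_j\ge0$, because $e_i$ crosses $f_j$. Put $\theta=1/\lambda_{e_i}$ and $\theta'=\kappa_{f_j}$. Feasibility gives $\theta\le\kappa_{f_i}$ and $\theta\le\theta'$, and the last claim of Lemma~\ref{lem:dual} gives $\theta'\le1$. Therefore
\[
G_+\ge T_i+T_j\ge\frac{(t_i-\theta)^2}{2\theta}+\frac{(\theta'-t_j)^2}{2\theta'}
\ge\frac{(t_i-t_j+\theta'-\theta)^2}{4}\ge\frac{(t_i-t_j)^2}4 .
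\]
If $t_i\le0$, then $t_j<0$. Exchanging the letters $e$ and $f$, negating $t$ and reversing the arcs yields the same bound for $G_-$. Thus $t_i-t_j\le2\sqrt{G(x)}$ for every arc.

Let $\tilde t_j$ be the maximum of $t_i$ over all $i$ from which there is a directed path to $j$, including $i=j$. Then $\tilde t\in K$ and $0\le\tilde t_j-t_j\le2r\sqrt{G(x)}$. The path from $X(t)$ to $X(\tilde t)$ through their coordinatewise minimum has length at most
\[
\sqrt2\,\|t-\tilde t\|\le2\sqrt2\,r\,|z^+|\sqrt{G(x)}.
\]
Adding $d(x,x')\le\sqrt{2G(x)}$, which follows from \eqref{eq:foreign}, proves the distance bound.

Finally, let $t\in K$. The choice $\lambda_{e_i}=1/t_i$ for $t_i>0$ and $\kappa_{f_j}=t_j^+$, with all other variables zero, is feasible for $(X(t),z^-)$ and shows $G_+\le0$. Likewise $G_-\le0$, so $G(X(t))=0$. \qed
\end{proof}

We now add an arbitrary third tree $w\in\bhv$ and set
\[
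\Phi(t)=-\ip{X(t)}w,\qquad\gamma=\min_{t\in K\setminus\{0\}}\frac{\Phi(t)}{\|t\|}.
\]

\begin{proposition}\label{prop:three}
For $M>0$, the empirical measure $\Prb$ of the trees $Mz^+,Mz^-,w$ satisfies
\[
\gamma-\frac{25r^2|z^+|^2|w|^2}M\le3\zeta(\Prb)\le\gamma .
\]
\end{proposition}

\begin{proof}
We have $3D_\Prb(x)=MG(x)-\ip xw$, so the upper bound follows from $G=0$ on $X(K)$. For $|x|=1$, take $\tilde t$ from Lemma~\ref{lem:flat} and let $\delta=d(x,X(\tilde t))$. Then $\big|\|\tilde t\|-1\big|\le\delta$. By \eqref{eq:lip}, $|\gamma|\le|w|$ and
\[
-\ip xw\ge\gamma\|\tilde t\|-|w|\delta\ge\gamma-2|w|\delta .
\]
Hence $3D_\Prb(x)\ge\gamma+MG(x)-10r|z^+||w|\sqrt{G(x)}$. Minimizing the right-hand side over $\sqrt{G(x)}$ gives the lower bound. \qed
\end{proof}

\section{Hardness for Three Trees}

For a simple graph $(V,\mathcal E)$ with $p$ vertices and $m\ge1$ edges, let $\cut$ be the size of a maximum cut. For $2\le k\le p$, let $\opt_k$ be the largest number of edges spanned by $k$ vertices. ETH asserts that 3-SAT cannot be decided in time subexponential in the number of variables. Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses. All algorithms below are deterministic.

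\begin{theorem}[\cite{almss,py} and \cite{manurangsi}]\label{thm:known}
\begin{enumerate}
\item It is NP-hard to approximate $\cut$ within some constant factor greater than one.
\item There is $c>0$ such that, under ETH, no polynomial-time algorithm distinguishes $\opt_k=\binom k2$ from $\opt_k\le\binom k2\,p^{-1/(\log\log p)^c}$.
\item Under Gap-ETH, the same holds with $p^{-\varphi(p)}$ in place of $p^{-1/(\log\log p)^c}$, for every positive function $\varphi$ tending to zero.
\end{enumerate}
\end{theorem}

The next two lemmas express both quantities through $\gamma$. As in norm maximization over polytopes \cite{norm}, the Euclidean norm favors extreme points, and these represent the combinatorial solutions. Call a choice of directed graph, weights and third tree an \emph{instance} if all weights and lengths are integers bounded by a fixed polynomial in $N$.

\begin{lemma}\label{lem:dks}
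From $(V,\mathcal E)$ and $k$, one can construct in polynomial time an instance with $N=5p+6m+6$ and
\[
\frac{k}{p\sqrt{2\opt_k}}\le\gamma\le\frac{2k}{p\sqrt{\opt_k}} .
\]
\end{lemma}

\begin{proof}
Let $I=V\cup\mathcal E\cup\{\bot,\top\}$. The arcs are $\bot\to v\to\top$ for every vertex $v$, and $\bot\to uv$, $uv\to u$, $uv\to v$ for every edge $uv$. The value of $N$ follows from \eqref{eq:N}. Put $a_i=p$ for $i\in\mathcal E$ and $a_i=1$ otherwise. Define costs
\[
c_\top=k,\qquad c_\bot=p^2,\qquad c_v=1\quad(v\in V),\qquad c_i=0\quad(i\in\mathcal E),
\]
and let $w=\sum_ic_i\,g(e_i,f_i)$. Its splits are disjoint, so $w$ is a tree. By Corollary~\ref{cor:tools}, $\Phi(t)=\sum_ic_i|t_i|$.

For the upper bound, let $U$ consist of $\top$, an optimal set of $k$ vertices, and the edges they span. Then $\mathbf 1_U\in K$, $\Phi(\mathbf 1_U)=2k$ and $\|\mathbf 1_U\|\ge p\sqrt{\opt_k}$.

For the lower bound, put $\gamma_0=k/(p\sqrt{2\opt_k})\le1$. We claim that
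\begin{equation}\label{eq:sets}
\sum_{i\in U}c_i\ge\gamma_0\|\mathbf 1_U\|
\end{equation}
for every nonempty set $U$ that is closed under following arcs forwards, or closed under following them backwards. If $\bot\in U$, this holds because $\|\mathbf 1_I\|^2\le p^2(m+1)\le p^4$. Otherwise $U$ is closed forwards. It then contains $\top$, and its edges are spanned by $S=U\cap V$. Let $m_S$ be the number of edges spanned by $S$, and let $q=\#S$. If $q\le k$, then $m_S\le\opt_k$. If $q>k$, averaging over the $k$-subsets of $S$ gives
\[
m_S\le\frac{q(q-1)}{k(k-1)}\opt_k\le\frac{2q^2}{k^2}\opt_k .
\]
In both cases,
\[
\|\mathbf 1_U\|^2\le p^2(m_S+1)\le2p^2\opt_k\,\frac{(q+k)^2}{k^2}.
\]
The cost of $U$ is $q+k$, which proves \eqref{eq:sets}.

Every $t\in K$ can be written as $t=\int_0^\infty(\mathbf 1_{\{t>\tau\}}-\mathbf 1_{\{t<-\tau\}})\,\mathrm d\tau$. Applying the triangle inequality, and then \eqref{eq:sets} to the level sets, we obtain $\gamma_0\|t\|\le\Phi(t)$. \qed
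\end{proof}

Lemma~\ref{lem:dks} uses only one sign of $t$ at a time. For NP-hardness we use both signs, and we force them to occur together by letting $w$ share a split with each long tree.

\begin{lemma}\label{lem:cut}
From $(V,\mathcal E)$, one can construct in polynomial time an instance with $N\ge m$ and
\[
57\le\gamma\sqrt{2m+27}-7m+(2-\sqrt2)\cut\le60 .
\]
\end{lemma}

\begin{proof}
Discard isolated vertices. Let $I$ consist of $\top,\top',\bot,\bot'$ and the $2m$ ordered pairs $(u,v)$ with $uv\in\mathcal E$. Insert the arcs $\bot\to(u,v)\to\top$. Insert arcs in both directions between $\top$ and $\top'$, between $\bot$ and $\bot'$, and between any two pairs with the same first entry. An element of $K$ is then given by numbers
\[
t_{\bot'}=t_\bot\le t_u\le t_\top=t_{\top'}\qquad(u\in V),
\]
where $t_{(u,v)}=t_u$. Put $a_\top=3$, $a_\bot=4$ and $a_i=1$ otherwise. With $C=5m+60$, let
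\[
w=\frac{C+C^2}5\,g(e_\top,f_\bot)+\frac{9C^2}{25}\,e_{\top'}+\frac{16C^2}{25}\,f_{\bot'}+\sum_{(u,v)}g\big(e_{(u,v)},f_{(v,u)}\big).
\]
These splits are pairwise disjoint and their lengths are integers. For $t\in K$, write
\[
\alpha=t_\top^+,\qquad\beta=t_\bot^-,\qquad S=\sqrt{\frac{9\alpha^2+16\beta^2}{25}},\qquad T=\frac{9\alpha+16\beta}{25}.
\]
By \eqref{eq:ip} and Corollary~\ref{cor:tools},
\begin{equation}\label{eq:phi}
\Phi(t)\ge CS+C^2(S-T)+\sum_{uv\in\mathcal E}\psi(t_u,t_v),
\end{equation}
where
\[
\psi(t_u,t_v)=\sqrt{(t_u^+)^2+(t_v^-)^2}+\sqrt{(t_u^-)^2+(t_v^+)^2}.
\]
Within $\Lambda$, the split $e_{\top'}$ crosses only $f_\top,f_{\top'}$, and $f_{\bot'}$ crosses only $e_\bot,e_{\bot'}$. Hence \eqref{eq:phi} is an equality if $t_\bot\le0\le t_\top$.

On $\{-1,1\}^2$, the function $\psi$ equals $2$ for equal signs and $\sqrt2$ for opposite signs. The minimum of the last sum in \eqref{eq:phi} over all sign vectors is therefore $B=2m-(2-\sqrt2)\cut$. Let $W=2m+27$. Taking an optimal sign vector, $t_\top=1$ and $t_\bot=-1$, we get $\gamma\le(C+B)/\sqrt W$.

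Now let $t\in K\setminus\{0\}$ be arbitrary, scaled so that $\max_i|t_i|=\max\{\alpha,\beta\}=1$. Put $\delta=|\alpha-\beta|$. Then $1\ge S\ge T\ge1-\delta$ and
\[
S-T\ge\tfrac12(S^2-T^2)=\tfrac{72}{625}\delta^2\ge\tfrac19\delta^2 .
\]
Consequently,
\[
CS+C^2(S-T)\ge C-C\delta+\tfrac19(C\delta)^2\ge C-3 .
\]
Round each $t_u$ to its sign, rounding zero to $1$. This increases each term $\psi$ containing $t_u$ by at most $1-|t_u|\le1-t_u^2$. With $\Delta=\sum_{uv\in\mathcal E}(2-t_u^2-t_v^2)$ and $Z=C+B-3$, it follows that
\[
\Phi(t)\ge Z-\Delta,\qquad\|t\|^2\le W-\Delta .
\]
Since $Z\ge2W$, we have $Z-\Delta\ge Z(1-\Delta/(2W))\ge Z\sqrt{1-\Delta/W}$. Hence $\gamma\ge Z/\sqrt W$, and the two bounds on $\gamma$ are the assertion. \qed
\end{proof}

An algorithm \emph{approximates $\zeta$ within the factor $A$} if it returns a number in $[\zeta,A\zeta]$.

\begin{theorem}\label{thm:main}
There are constants $c_0,c_1,c_2>0$ such that the following statements hold for samples of three fully resolved trees in $\bhv$, with rational lengths and norms at most one, that are promised to satisfy $\zeta\ge N^{-c_0}$.
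\begin{enumerate}
\item It is NP-hard to approximate $\zeta$ within the factor $1+c_1$.
\item Under ETH, no polynomial-time algorithm approximates $\zeta$ within the factor $N^{1/(\log\log N)^{c_2}}$.
\item Under Gap-ETH, no polynomial-time algorithm approximates $\zeta$ within a factor $N^{o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The instances of Lemmas~\ref{lem:dks} and \ref{lem:cut} have $\gamma\ge1/N$. By Proposition~\ref{prop:three}, an integer $M=N^{O(1)}$ gives three trees with $(1-1/N)\gamma\le3\zeta\le\gamma$. Multiply all lengths by $N^3$, and resolve each tree fully by adding splits of length one. The additions move each tree by at most $\sqrt N$, so they change $\zeta$ by a factor $1+O(1/N)$. Finally, divide all lengths by an integer $N^{O(1)}$ that bounds the three norms. The resulting sample meets the requirements of the theorem for a suitable $c_0$. Up to a known rational factor, its least degree is $(1+O(1/N))\gamma$.

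1. By Lemma~\ref{lem:cut}, an approximation within $1+c_1$ determines $\cut$ up to an additive error $O(c_1m+1)$. As $\cut\ge m/2$, and graphs with boundedly many edges can be solved exactly, the claim follows for small $c_1$ from the first part of Theorem~\ref{thm:known}.

2. By Lemma~\ref{lem:dks}, an approximation within $A$ determines $\opt_k$ up to a factor $O(A^2)$, and $p\le N\le p^3$ for large $p$. For $c_2=c+1$, this factor is $O(p^{6/(\log\log p)^{c+1}})$. It is eventually smaller than the gap in the second part of Theorem~\ref{thm:known}.

3. If $A=N^{o(1)}$, the same factor is $p^{o(1)}$, and the third part of Theorem~\ref{thm:known} applies. \qed
\end{proof}

By Proposition~\ref{prop:radius}, Theorem~\ref{thm:main} is a statement about the Wasserstein radius of stickiness. It makes no claim about the difficulty of computing the mean or of deciding whether a sample is sticky.

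\begin{remark}
The least degree of the hard samples cannot be bounded away from zero. Indeed, consider $n$ trees of norm at most one. Walk around each tree, counting every interior edge with its squared length, so that every leaf receives a position in $[0,2]$. Divide this range into $q=\lceil N^{1/n}\rceil-1$ equal intervals. As $q^n<N$, some two leaves share an interval in every tree. The split $s$ formed by these two leaves crosses only edges on the path between them. Hence $\zeta\le D_\Prb(s)\le\sqrt{2/q}$, which is $O(N^{-1/6})$ for $n=3$.
\end{remark}

\section{Application: Bounding the Radius from a Sample}

Every list of directions gives an upper bound on $\zeta$. Under its respective hypotheses, Theorem~\ref{thm:main} limits the accuracy of all lists that can be generated in polynomial time. For directions with few splits, no hypothesis is needed.

\begin{example}
Let $I$ be a directed cycle of length $r$, so that $N=4r$. Take $a_i=1$ and $w=g(e_1,f_1)$. Then $K$ consists of the constant vectors and $\gamma=1/\sqrt r$. For the sample in Proposition~\ref{prop:three}, $\zeta$ tends to $1/(3\sqrt r)$ as $M\to\infty$.

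A direction $\sigma$ with fewer than $r$ splits contains neither $e_i$ nor $f_i$ for some $i$. Its distance $\delta$ to any $X(\tau\mathbf 1_I)$ thus satisfies $\delta\ge|\tau|$ and $\sqrt r\,|\tau|\ge1-\delta$, whence $\delta\ge1/(1+\sqrt r)$. By Lemma~\ref{lem:flat}, $G$ is bounded away from zero on these directions, so their degrees tend to infinity uniformly as $M\to\infty$. For a sticky sample of three trees, the minimum over all directions with fewer than $N/4$ splits can therefore exceed $\zeta$ by an arbitrarily large factor.
\end{example}

A guarantee is obtained by using single splits to perturb the sample. For this we need to approximate means.

\begin{theorem}[\cite{lim}]\label{thm:lim}
Run cyclically through a sample of diameter $R$ in a Hadamard space, moving in the $l$-th step the fraction $1/l$ of the way towards the current sample point. After $j$ complete passes, the squared distance to the sample mean is $O(R^2/j)$.
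\end{theorem}

In $\bhv$, each step takes polynomial time \cite{gtp}. The steps are nonexpansive, so rounding errors accumulate at most additively. Hence $|b(\Prb)|$ can be found up to an error $\epsilon$ in time polynomial in the input size, $R$ and $1/\epsilon$. By \eqref{eq:mean}, the same is true of $\zeta$ when $\zeta\le0$. For $\zeta>0$, Theorem~\ref{thm:main} rules this out unless $\mathrm P=\mathrm{NP}$, but the following remains possible.

\begin{theorem}\label{thm:algo}
Given $n$ trees $z_1,\dots,z_n\in\bhv$ with rational lengths and norms at most one, and a rational $\epsilon$ with $0<\epsilon\le\zeta$, one can approximate $\zeta$ within the factor $4n\sqrt N$ in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $\Prb$ be the empirical measure and $E=\bigcup_iE(z_i)$. We have $\zeta\le1$, and $n\ge3$ by Remark~\ref{rem:two}. We compute two upper bounds on $\zeta$ and return the smaller one.

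For a split $s$, let $\beta(s)$ be the largest length with which a split crossing $s$ occurs in the sample, or zero if there is none. Put $\beta^*=\min_s\beta(s)$, the minimum being over all splits. Since $D_\Prb(s)\le\frac1n\sum_i\ell(s,z_i)\le\sqrt N\beta(s)$, the first bound is $\sqrt N\beta^*$.

To find $\beta^*$, it suffices to decide, for each threshold among the lengths in the sample, whether some split crosses none of the sample splits longer than the threshold. Start from a pair of leaves, and repeatedly unite the current set with one of these splits that crosses it. If the process stops before all leaves are included, it has found a solution. Conversely, let $C$ be a solution containing the pair. As long as the current set lies in $C$, a split that is added meets $C$ without containing it, and so lies in $C$ too. Trying all pairs therefore decides the question.

For the second bound, let $e\in E$ and $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\rho\le6\sqrt N$. The empirical measure $\Prbalt$ of the $n+1$ trees $\frac{n+1}nz_1,\dots,\frac{n+1}nz_n,(n+1)\rho e$ satisfies
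\[
D_\Prbalt(x)=D_\Prb(x)-\rho\ip xe .
\]
Estimate $|b(\Prbalt)|$ up to $\epsilon/3$ by Theorem~\ref{thm:lim}, and call $\rho$ \emph{successful} if the estimate exceeds $\epsilon/2$ for some $e$. In that case \eqref{eq:mean} gives $0>\zeta(\Prbalt)\ge\zeta-\rho$, so $\rho>\zeta$. The second bound is the least successful $\rho$, or infinity if there is none.

It remains to show that one of the bounds is small. Let the direction $\sigma$ attain $\zeta$, and obtain $x$ from $\sigma$ by removing the splits outside $E$. By Corollary~\ref{cor:tools},
\[
\zeta\ge D_\Prb(x)+\frac{\beta^*}{2n}\big(1-|x|^2\big),
\]
and both terms on the right are nonnegative. If $|x|^2\le1/2$, then $\sqrt N\beta^*\le4n\sqrt N\zeta$. Otherwise some $e\in E$ has $\ip xe=x_e\ge1/\sqrt{2N}$. One of the tested values $\rho$ lies in $[3\sqrt N\zeta,6\sqrt N\zeta]$, and for this $\rho$ and $e$,
\[
D_\Prbalt(x)\le\zeta-\tfrac3{\sqrt2}\zeta\le-\epsilon .
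\]
As $|x|\le1$, \eqref{eq:mean} yields $|b(\Prbalt)|\ge\epsilon$. Thus $\rho$ is successful, and $\rho\le6\sqrt N\zeta\le4n\sqrt N\zeta$. \qed
\end{proof}

For the samples of Theorem~\ref{thm:main}, the factor $12\sqrt N$ is thus attained in polynomial time, whereas under Gap-ETH no factor $N^{o(1)}$ is. We do not know which exponents between $0$ and $1/2$ can be achieved.

\end{document}
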